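\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\tmax{\overline{\tau}}
\def\tmin{\underline{\tau}}

\begin{document}
\title{\huge \bf A Cycle Criterion for the Delay Tolerance of Scalar-Weight Consensus Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a single time-scale consensus estimator with constant scalar weights and constant local gains can be made stable for every pattern of fixed, known link delays. The plant is globally observable, the network is strongly connected, and the design may depend on the delays. If no ratio of distinct plant eigenvalues is a root of unity, this is possible if and only if the sensors on one simple cycle observe every mode of modulus greater than one. For the remaining plants the same criterion holds once a buffer of delay-independent length is allowed. If no such cycle exists, then for most delay patterns bounded by a large $\overline{\tau}$, stability with scalar weights requires local buffers or compensators of size proportional to $\overline{\tau}$, and this size suffices. With sublinear memory and uniformly random delays, the best achievable spectral radius converges in probability to the largest modulus of a mode missed by the best cycle. Hence the networks that work for all plants and all delays are exactly the Hamiltonian ones.
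\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, consensus, communication time-delays, fundamental limits, Hamiltonian cycles
\end{IEEEkeywords}

\section{Introduction} \label{sec_intro}
\IEEEPARstart{D}{elayed} links are most harmful when a sensor network monitors an unstable system, because an old estimate must be propagated through the dynamics and its error grows along the way. Doostmohammadian, Khan, Pirani, and Charalambous \cite{source} proposed an economical estimator for this setting. Each sensor averages the propagated estimates of its neighbors once per sample, with scalar weights, and then applies a constant local gain. Only global observability and strong connectivity are assumed. Their analysis offers a sufficient bound on the delays and a procedure to redesign the gain for a prescribed bound. The scheme has since been applied to target tracking and social dynamics \cite{track,tdoa,social}; see \cite{survey} for a survey of the area. These works leave open how much delay such an estimator can tolerate when its weights and gains are chosen as well as possible.

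Known limits for single time-scale estimation mostly concern delay-free links. The tracking capacities of \cite{ntc,das} quantify how unstable a plant may be, and \cite{zhao} gives a sufficient matrix inequality that couples observability with connectivity. Exact conditions are known for richer architectures. Park and Martins \cite{park} keep scalar weights and add local dynamic compensators. The observers of \cite{mitra,aoi,fattore} treat different blocks of the state separately. With matrix-valued couplings, \cite{wang} illustrates how delays can be absorbed by equalizing them and lifting the state. We know of no earlier necessary condition for delay tolerance that survives a complete redesign of the estimator, and of no lower bound on the memory that delays force on it.

This paper shows that delay tolerance is governed by one number. For each simple cycle of the network, take the largest modulus of a plant mode that its sensors do not observe, and let $\rho_*$ be the minimum over cycles. For time-invariant estimators with scalar weights we prove the following.
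\begin{itemize}
\item For every delay pattern, the spectral radius of the error dynamics can be brought below any positive $\kappa\geq\rho_*$. The estimator of \cite{source} achieves this unless two distinct eigenvalues have a root of unity as their ratio. In that case a buffer of delay-independent length is added (Theorem~\ref{thm_design}).
\item For most delay patterns bounded by $\tmax$, no design with local memory $d\leq \tmax/c-1$ has spectral radius below $\rho_*e^{-c(d+1)/\tmax}$, where $c$ is independent of $d$ and $\tmax$ (Theorems~\ref{thm_lower} and~\ref{thm_rate}). The weights may have either sign and the gains may be arbitrarily large.
\item The memory needed for stability is therefore bounded if $\rho_*\leq1$, and is $\Theta(\tmax)$ for most patterns if $\rho_*>1$ (Corollary~\ref{cor_memory}).
\end{itemize}
Rank-deficient plants, left as future work in \cite{source}, are included.

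The designs use familiar tools: passing an estimate from sensor to sensor \cite{lopes,kar}, periodic observers \cite{periodic}, low-gain feedback \cite{lin}, and the compensators and decompositions of \cite{park,mitra}. The main new step is the lower bound. We show that stability for one sufficiently heterogeneous delay pattern forces a slightly weaker form of stability for every network obtained by deleting or moderately rescaling links. This is related to strong and absolute stability of delay equations \cite{hale,yanchuk}. In those theories the coefficients are fixed before the delays vary. Here the designer chooses them afterwards, so the estimate must be uniform in the coefficients.

\textit{Paper organization:} Section~\ref{sec_fram} sets up the problem. Section~\ref{sec_main} proves the main results, Section~\ref{sec_ex} works out an example, and Section~\ref{sec_conc} concludes. Three lemmas are proved in the Appendix.

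\section{The Framework} \label{sec_fram}
\subsection{System-Output Model}
A plant with state $\mb{x}_k\in\mathbb{R}^n$ is measured by $N\geq2$ sensors,
\begin{align}
\mb{x}_k&=A\mb{x}_{k-1}+\nu_k, \label{eq_sys}\\
\mb{y}^i_k&=C_i\mb{x}_k+\omega^i_k,\qquad i=1,\dots,N, \label{eq_y}
\end{align}
where the noises have bounded second moments. The matrix $A$ may be unstable and may be singular. We write $\rho(\cdot)$ for the spectral radius, `$;$' for column concatenation, and $\mb{b}_i$ for the $i$th unit vector.

Call an integer $L\geq1$ \textit{admissible} if distinct eigenvalues of $A$ have distinct $L$th powers. Let $d_A$ be the least integer such that any $d_A+1$ consecutive positive integers include an admissible one. It is finite: if $q$ is a common multiple of the orders of the eigenvalue ratios that are roots of unity, then every $L\equiv1 \pmod q$ is admissible. We call $A$ \textit{non-aliasing} if $d_A=0$, that is, if no ratio of distinct nonzero eigenvalues is a root of unity. Almost every matrix is non-aliasing, as is every matrix with nonnegative real spectrum.

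\subsection{Network and Consensus Weights}
The network $\mc{G}=\{\mc{V},\mc{E}\}$ has $m$ directed links $(j,i)$, $j\neq i$, and $\mc{N}_i=\{j\,|\,(j,i)\in\mc{E}\}$. Each sensor also has a self-link, which is not counted in $\mc{E}$. A \textit{consensus matrix} is a row-stochastic $P=[p_{ij}]$ with $p_{ij}>0$ exactly when $j\in\mc{N}_i\cup\{i\}$.

\begin{ass} \label{ass_AC}
The network $\mc{G}$ is strongly connected and the pair $(A,(C_1;\dots;C_N))$ is observable.
\end{ass}

A \textit{cycle} is a directed cycle without repeated nodes; a single node with its self-link counts as one. For a cycle $\gamma$ put
\begin{align*}
\rho_\gamma=\max\{|\lambda| : A\mb{v}=\lambda\mb{v},\ \mb{v}\neq0,\ C_i\mb{v}=0\ \ \forall i\in\gamma\},
\end{align*}
with $\rho_\gamma=0$ if the set is empty, and define
\begin{align} \label{eq_star}
\rho_*=\min_\gamma\rho_\gamma .
\end{align}
Thus $\rho_*\leq1$ means that the sensors on some cycle jointly observe all modes of modulus greater than one.

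\subsection{Delay Model}
\begin{ass} \label{ass_tau}
Link $(j,i)$ has a known, constant delay $\tau_{ij}\in\{0,\dots,\tmax\}$, and $\tau_{ii}=0$.
\end{ass}

Both assumptions are in force throughout. The vector $\tau\in\mathbb{Z}^m$ of link delays is the \textit{delay pattern}, and $\tmin$ is its least entry. We measure its heterogeneity by the \textit{gap}
\begin{align} \label{eq_gap}
g=\min\{|a\cdot\tau| : a\in\{-n,\dots,n\}^m,\ a\neq0\}\leq\tmin .
\end{align}
Equal delays have gap zero. We shall see that most patterns have a gap proportional to $\tmax$.

\subsection{Problem Statement}
Given $A$, the $C_i$, and $\mc{G}$, we ask whether every delay pattern admits weights and gains that stabilize the estimator of \cite{source}. When the answer is negative, we ask for the best error growth rate under long delays and for the local memory that restores stability.

\section{Delay Tolerance of Distributed Estimators} \label{sec_main}
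A \textit{design with memory $d$} is an estimator of the form
\begin{align}
\widehat{\mb{x}}^i_{k|k-1}&=\sum_{j\in\mc{N}_i\cup\{i\}}\sum_{r=0}^{d}p_{ij,r}A^{\tau_{ij}+r+1}\,\widehat{\mb{x}}^j_{k-\tau_{ij}-r-1}, \label{eq_p}\\
\widehat{\mb{x}}^i_{k}&=\widehat{\mb{x}}^i_{k|k-1}+K_i\iota^i_k+H_i\xi^i_k, \label{eq_m}\\
\xi^i_{k+1}&=S_i\xi^i_k+Q_i\iota^i_k . \label{eq_xi}
\end{align}
Here $\iota^i_k=\mb{y}^i_k-C_i\widehat{\mb{x}}^i_{k|k-1}$ is the innovation, $\xi^i_k\in\mathbb{R}^d$, and the real weights satisfy $\sum_{j,r}p_{ij,r}=1$ for each $i$. A sensor may thus keep $d$ older messages per link and run a compensator of order $d$. All parameters are real constants that may depend on $\tau$.

When $d=0$ and the weights form a consensus matrix, we speak of a \textit{basic estimator}. This is the estimator of \cite{source}, indexed as in its augmented form. (The gain is written $K_iC_i^\top$ there, which gives the same closed-loop matrices.) The observer of \cite{park} is also of the form \eqref{eq_p}--\eqref{eq_xi}, with its pending correction stored in $n$ further entries of $\xi^i$.

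Since the weights sum to one, the errors $\mb{e}^i_k=\mb{x}_k-\widehat{\mb{x}}^i_k$ and the states $\xi^i_k$ obey a linear recursion driven only by noise. Let $\widehat{A}$ be its closed-loop matrix, with past errors stacked in the state. The design is \textit{stable} if $\rho(\widehat{A})<1$; its mean-square error is then bounded. Let $\rho_d(\tau)$ be the infimum of $\rho(\widehat{A})$ over all designs with memory $d$. It is nonincreasing in $d$.

To describe the spectrum, assign a separate complex variable $w_{ij}$ to each link and set $w_{ii}=1$. Let $p_{ij}(\zeta)=\sum_rp_{ij,r}\zeta^{r+1}$, and let $W=W(z,w)$ be the matrix with blocks $w_{ij}A^{\tau_{ij}}p_{ij}(zA)$. Let $D_C,K,H,S,Q$ be block-diagonal with blocks $C_i,K_i,H_i,S_i,Q_i$. Define
\begin{align} \label{eq_Phi}
\Phi(z,w)=\det\begin{pmatrix} I-(I-KD_C)W & H\\ -zQD_CW & I-zS\end{pmatrix}.
\end{align}
The sequence $(\mb{e}_k;\xi_k)=z^{-k}(\mb{u};\xi)$ solves the noise-free recursion exactly when $(\mb{u};\xi)$ is in the kernel of this matrix at $w_{ij}=z^{\tau_{ij}}$. So the nonzero eigenvalues of $\widehat{A}$ are the reciprocals of the zeros of
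\begin{align} \label{eq_Delta}
\Delta(z)=\Phi\big(z,(z^{\tau_{ij}})_{(j,i)\in\mc{E}}\big).
\end{align}

\begin{rem}
Deleting the unobservable part of $(S_i,H_i)$ does not change the estimates. Once this is done, every mode above has $\mb{u}\neq0$. Lower bounds on $\rho_d(\tau)$ therefore concern the growth of the estimation errors themselves.
\end{rem}

\subsection{Weight and Gain Design}
For weights $P$ put $P(\zeta)=[p_{ij}\zeta^{\tau_{ij}+1}]$, and let $P(zA)$ be the block matrix obtained by substituting $zA$ for $\zeta$. Let $\chi(\zeta)=\det(I-P(\zeta))$, and let $\chi_i$ be this determinant with row and column $i$ deleted. Call $P$ \textit{regular} if every zero $\zeta$ of $\chi$ satisfies
\begin{align} \label{eq_reg}
\chi'(\zeta)\neq0,\qquad \chi_i(\zeta)\neq0,\qquad \chi(\beta\zeta)\neq0
\end{align}
for all $i$ and all ratios $\beta$ of distinct nonzero eigenvalues of $A$. Lemma~\ref{lem_reg} (in the Appendix) shows that regular consensus matrices are dense and describes their modes.

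\begin{thm} \label{thm_design}
For every delay pattern $\tau$ the following hold.
\begin{enumerate}
\item[(i)] For every $\kappa>0$ with $\kappa\geq\rho_*$, some design with memory $d_A$ has $\rho(\widehat{A})<\kappa$. If $A$ is non-aliasing, it can be taken to be a basic estimator.
\item[(ii)] Some design with memory $Nn(\tmax+1)$ has $\rho(\widehat{A})=0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(i) Dividing $A,S,Q$ by $\kappa$ divides $\rho(\widehat{A})$ and $\rho_*$ by $\kappa$, so assume $\kappa=1$. Fix a cycle $\gamma$ with $\rho_\gamma\leq1$ and number its nodes $1,\dots,\ell$ in order. Let $L_s$ be one plus the delay of the link of $\gamma$ entering node $s$. Put $t_s=L_1+\dots+L_s$ and $L=t_\ell$.

Using the term with index $r$ in \eqref{eq_p}, in place of index $0$, lengthens the delay of a link by $r$. With some $r\leq d_A$ on one link of $\gamma$ we can make $L$ admissible. (For a single node, $L=1$ is already admissible.) It thus suffices to construct a stable basic estimator when $L$ is admissible.

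Choose a real basis with $A=\mathrm{blockdiag}(A_+,A_0,A_-)$, where the three spectra lie outside, on, and inside the unit circle. Partition $C_i=(C_i^+,C_i^0,C_i^-)$ and take $K_i=(K_i^+;K_i^0;0)$. Empty blocks are ignored.

\textit{Step 1: the modes of $A_+$.} Consider the plant $(A_+,C_i^+)$ alone. Let each node of $\gamma$ give weight one to its predecessor. Let every other node use zero gain and give weight one to its predecessor on a shortest path from $\gamma$. Then $\Delta(z)=\det(I-z^L\Psi)$, where
\[
\Psi=\Psi_\ell\cdots\Psi_1,\qquad \Psi_s=(I-K^+_sC^+_s)A_+^{L_s}.
\]
Expanding the factors from the right gives
\begin{align} \label{eq_mono}
\Psi=A_+^L-\sum_{s=1}^{\ell}G_sC_s^+A_+^{t_s},\quad G_s=\Psi_\ell\cdots\Psi_{s+1}K^+_s .
\end{align}
As $A_+$ is invertible and $L$ is admissible, each eigenvector of $A_+^L$ is an eigenvector of $A_+$. Since $\rho_\gamma\leq1$, it is not annihilated by all the $C_s^+A_+^{t_s}$. By the Hautus test, some matrices $G_1,\dots,G_\ell$ make the first expression in \eqref{eq_mono} Schur stable.

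For $s=\ell,\dots,1$ in turn, solve the second equation of \eqref{eq_mono} for $K_s^+$. Then perturb $K^+_s$, and with it $G_s$, so that $\Psi_s$ is invertible and Schur stability is kept. This invertibility makes the next equation solvable. We obtain a stable design for $A_+$. By continuity and Lemma~\ref{lem_reg}(i), it stays stable for some regular consensus matrix $P$, which we now fix.

\textit{Step 2: the remaining spectrum.} Let $\widehat{A}_0$ be the closed-loop matrix of the full plant with all $K_i^0=0$. The error components belonging to $A_0$ and $A_-$ receive no correction. Hence
\[
\det(I-z\widehat{A}_0)=\Delta_+(z)\prod_\lambda\chi(\lambda z),
\]
where $\Delta_+$ comes from Step~1 and $\lambda$ runs over the eigenvalues of $A_0$ and $A_-$ with multiplicity.

Suppose $\alpha=P(\zeta)\alpha$ with $\alpha\neq0$ and $|\zeta|\leq1$. Scale an entry of largest modulus to $\alpha_i=1$. Row $i$ then writes $1$ as a convex combination of points of the closed unit disk, with weight $p_{ii}>0$ on $\zeta$. So $\zeta=1$, and this zero of $\chi$ is simple by regularity. Therefore $\widehat{A}_0$ has exactly $n_0$ eigenvalues on the unit circle, where $n_0$ is the size of $A_0$, and all others lie inside. If $n_0=0$ we are done.

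Let $\pi>0$ satisfy $\pi^\top P=\pi^\top$, let $\mb{e}^{j,0}_k$ be the $A_0$-component of $\mb{e}^j_k$, and put
\[
\theta_k=\sum_{i,j}\pi_ip_{ij}\sum_{t=0}^{\tau_{ij}}A_0^t\,\mb{e}^{j,0}_{k-t}.
\]
For arbitrary $K_i^0$, telescoping gives
\begin{align} \label{eq_theta}
\theta_k=A_0\theta_{k-1}-\Gamma\iota_k,\quad \Gamma=(\pi_1K^0_1,\dots,\pi_NK^0_N).
\end{align}
The map from the stacked state to $\theta$ is onto $\mathbb{R}^{n_0}$. By \eqref{eq_theta} it intertwines $\widehat{A}_0$ with $A_0$, so it vanishes on the stable subspace of $\widehat{A}_0$. It is thus a coordinate on the invariant subspace of the unit-circle eigenvalues. With a coordinate $\psi$ on the stable subspace, the closed loop consists of \eqref{eq_theta} and
\begin{align} \label{eq_psi}
\psi_k=A'\psi_{k-1}-\Gamma'\iota_k,\quad \iota_k=C'\theta_{k-1}+C''\psi_{k-1}.
\end{align}
Here $A'$ is Schur stable, $A',C',C''$ are fixed, $\Gamma$ is free, and $\Gamma'$ is a linear function of $\Gamma$.

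The pair $(A_0,C')$ is observable. Otherwise $\widehat{A}_0$ has a mode $z^{-k}\mb{u}$ with $|z|=1$, $\mb{u}\neq0$, and zero innovations. Then $\mb{u}=P(zA)\mb{u}$ and $D_C\mb{u}=0$. Lemma~\ref{lem_reg}(ii) gives an eigenvector of $A$ annihilated by every $C_i$, contrary to Assumption~\ref{ass_AC}.

\textit{Step 3: the modes of $A_0$.} For $\varepsilon>0$ let $Y$ be the stabilizing solution of the Riccati equation
\begin{align*}
Y&=A_0YA_0^\top+\varepsilon I-\Gamma V\Gamma^\top,\\
V&=I+C'YC'^\top,\qquad \Gamma=A_0YC'^\top V^{-1}.
\end{align*}
Since $(A_0,C')$ is observable and $\rho(A_0)\leq1$, we have $Y\to0$ as $\varepsilon\to0$ \cite{lin}. The transfer matrix from $C''\psi$ to $\iota$ through \eqref{eq_theta} is $\Sigma(\mu)=(I+C'(\mu I-A_0)^{-1}\Gamma)^{-1}$, and its state matrix $A_0-\Gamma C'$ is Schur stable. The Kalman return-difference identity \cite{am} gives $\Sigma^{-1}V\Sigma^{-*}\succeq I$ on $|\mu|=1$, away from the eigenvalues of $A_0$. So $\|\Sigma\|_\infty^2\leq\|V\|\to1$. The system from $\iota$ to $C''\psi$ in \eqref{eq_psi} is internally stable, with norm $O(\|\Gamma\|)\to0$. By the small-gain theorem, the closed loop is Schur stable for small $\varepsilon$.

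(ii) Applying the observability decomposition to $C_1,\dots,C_N$ in turn \cite{mitra}, we may take $A$ block lower triangular and $C_i=(C_{i1},\dots,C_{ii},0,\dots,0)$, with each $(A_{ii},C_{ii})$ observable or empty. Use a regular consensus matrix as the $r=0$ weights, set $K_i=0$, and let $H_i$ act only on block $i$.

Group $\xi^i$ with the block-$i$ errors of all sensors. The closed loop is block triangular in these groups. Diagonal block $i$ is a feedback loop between compensator $i$ and the block companion system of $P(zA_{ii})$. That system has order at most $Nn(\tmax+1)$. Its input enters at sensor $i$, and its output is $C_{ii}$ times the a-priori error of sensor $i$.

For a nonzero eigenvalue $1/z$ of the companion matrix, the leading block of a right or left eigenvector is a nonzero right or left null vector of $I-P(zA_{ii})$. By Lemma~\ref{lem_reg}(ii), its $i$th component is an eigenvector of $A_{ii}$ or $A_{ii}^\top$, respectively. So every nonzero eigenvalue is observable and controllable. A full-order observer-based compensator, which has the form \eqref{eq_m}--\eqref{eq_xi}, then makes the block nilpotent.
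\end{IEEEproof}

\subsection{A Lower Bound for All Designs}
Step~1 above uses only one cycle. The next theorem shows that, under long heterogeneous delays, the rest of the network can add very little.

\begin{thm} \label{thm_lower}
Let $J=2Nn(d+1)$ and $M=(J+1)(n+1)^m$. If the delay pattern has gap $g\geq4J$, then every design with memory $d$ satisfies
\begin{align} \label{eq_lower}
\rho(\widehat{A})\geq\rho_*e^{-3\sigma},\qquad \sigma=\frac{M}{\tmin}\ln\frac{512\,nm\tmax}{g}.
\end{align}
\end{thm}
\begin{IEEEproof}
Assume $\rho_*>0$ and take any $\kappa>\rho(\widehat{A})$.

\textit{Step 1: a zero-free region.} Each $w_{ij}$ occurs, affinely, in only $n$ columns of \eqref{eq_Phi}. So $\Phi$ has degree at most $n$ in it. The degree in $z$ is at most $Nn(d+2)+Nd\leq J$, and $\Phi(0,w)=1$. Moreover $\Delta$ has no zero in $|z|<1/\kappa$. Apply Lemma~\ref{lem_lift} (in the Appendix) to the polynomial $\Phi(z/\kappa,(w_{ij}\kappa^{-\tau_{ij}}))$. With $\kappa'=\kappa e^{2\sigma}$, it gives
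\begin{align} \label{eq_free}
\Phi(z,w)\neq0\quad\text{if}\quad |z|\leq\frac1{\kappa'},\quad |w_{ij}|\leq\frac1{\kappa'^{\,\tau_{ij}}}\ \text{ for all links}.
\end{align}

\textit{Step 2: a zero supported on one cycle.} Put $\bar p_{ij}=p_{ij}(1)$, so that $\sum_j\bar p_{ij}=1$. If $\bar p_{ii}=1$ for some $i$, let $\gamma=\{i\}$ and set all link variables to zero. Otherwise each node $i$ has an in-neighbor $j$ with
\[
|\bar p_{ij}|\geq|1-\bar p_{ii}|/N>0 .
\]
Select one such neighbor per node. Following the selections backwards leads into a cycle $\gamma$.

In both cases \eqref{eq_star} provides $\mb{v}\neq0$ with $A\mb{v}=\lambda\mb{v}$, $|\lambda|\geq\rho_*$, and $C_i\mb{v}=0$ for all $i\in\gamma$. Take $z=1/\lambda$. In the second case take
\[
w_{ij}=\lambda^{-\tau_{ij}}\,\frac{1-\bar p_{ii}}{\bar p_{ij}}
\]
on the links of $\gamma$, and $w_{ij}=0$ on all other links.

Let $\mb{u}_i=\mb{v}$ for $i\in\gamma$ and $\mb{u}_i=0$ otherwise. Since $p_{ij}(zA)\mb{v}=\bar p_{ij}\mb{v}$, block $i$ of $W\mb{u}$ equals $\bar p_{ii}\mb{v}+(1-\bar p_{ii})\mb{v}$ on $\gamma$ and zero elsewhere. Thus $W\mb{u}=\mb{u}$ and $D_C\mb{u}=0$. The vector $(\mb{u};0)$ is therefore in the kernel of the matrix in \eqref{eq_Phi}, whatever $K,H,S,Q$ are, and $\Phi(z,w)=0$.

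\textit{Step 3: comparison.} Since $\sigma\tmin\geq M\geq\ln N$, this zero satisfies $|z|\leq e^\sigma/|\lambda|$ and
\[
|w_{ij}|\leq N|\lambda|^{-\tau_{ij}}\leq(e^\sigma/|\lambda|)^{\tau_{ij}} .
\]
By \eqref{eq_free} we must have $e^\sigma/|\lambda|>1/\kappa'$. Hence $\kappa>\rho_*e^{-3\sigma}$. Let $\kappa$ decrease to $\rho(\widehat{A})$.
\end{IEEEproof}

\subsection{Convergence Rate and Memory}
We now draw the delays uniformly, as in the simulations of \cite{source}. The designer sees them before choosing the estimator.

\begin{thm} \label{thm_rate}
Let the link delays be independent and uniform on $\{0,\dots,\tmax\}$. For each $\eta\in(0,1)$ there is $c=c(N,n,m,\eta)$ such that, with probability at least $1-\eta$,
\begin{align} \label{eq_rate}
\rho_d(\tau)\geq\rho_*\,e^{-c(d+1)/\tmax}\quad\text{for all $d$ with } c(d+1)\leq\tmax .
\end{align}
Consequently, if $d_A\leq d=o(\tmax)$, then $\rho_d(\tau)\to\rho_*$ in probability as $\tmax\to\infty$.
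\end{thm}
\begin{IEEEproof}
Put $\delta=\eta/(3(2n+1)^m)$ and
\[
c=9Nn(n+1)^m\,\delta^{-1}\ln(512\,nm/\delta).
\]
We may assume $\tmax\geq c$, so that $\delta\tmax\geq1$. Fix $a\neq0$ in \eqref{eq_gap} and a link on which $a$ is nonzero. Given the other delays, at most $2\delta\tmax+1$ values of this link's delay make $|a\cdot\tau|<\delta\tmax$. That event thus has probability at most $3\delta$. By a union bound, $\tmin\geq g\geq\delta\tmax$ with probability at least $1-\eta$.

In this case $c(d+1)\leq\tmax$ implies $g\geq4J$. Also $M\leq3Nn(d+1)(n+1)^m$ gives $3\sigma\leq c(d+1)/\tmax$. Theorem~\ref{thm_lower} yields \eqref{eq_rate}. Finally, $\rho_d(\tau)\leq\rho_*$ for $d\geq d_A$ by Theorem~\ref{thm_design}(i).
\end{IEEEproof}

Let $d_{\min}(\tau)$ be the least memory of a stable design.

\begin{cor} \label{cor_memory}
\begin{enumerate}
\item[(i)] If $\rho_*\leq1$, then $d_{\min}(\tau)\leq d_A$ for every $\tau$.
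\item[(ii)] If $\rho_*>1$, then for the random delays of Theorem~\ref{thm_rate}, with probability at least $1-\eta$,
\[
\frac{\min\{1,\ln\rho_*\}}{c}\,\tmax-1\leq d_{\min}(\tau)\leq Nn(\tmax+1).
\]
\end{enumerate}
In particular, for non-aliasing $A$, every delay pattern admits a stable basic estimator if and only if the sensors on some cycle observe all modes of modulus greater than one.
\end{cor}
\begin{IEEEproof}
Part (i) and the upper bound follow from Theorem~\ref{thm_design}. When \eqref{eq_rate} holds, a stable design with memory $d$ has either $c(d+1)>\tmax$ or $c(d+1)>\tmax\ln\rho_*$. This gives the lower bound, which is positive for large $\tmax$.
\end{IEEEproof}

\begin{cor} \label{cor_ham}
A strongly connected network admits a stable basic estimator for every observable non-aliasing plant \eqref{eq_sys}--\eqref{eq_y} and every delay pattern if and only if it has a Hamiltonian cycle. The same equivalence holds for all observable plants and designs with memory $d_A$. Deciding whether every delay pattern admits a stable basic estimator is NP-hard, already for $A=2I_N$ and $C_i=\mb{b}_i^\top$.
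\end{cor}
\begin{IEEEproof}
A Hamiltonian cycle gives $\rho_*=0$ for every observable plant. The stated plant is observable and non-aliasing, and it has $\rho_*=2$ if every cycle misses a node. Apply Corollary~\ref{cor_memory}. Directed Hamiltonicity is NP-complete \cite{karp}. It remains so on strongly connected graphs, since strong connectivity is necessary for it and easy to test.
\end{IEEEproof}

\subsection{Discussions}
\begin{enumerate}
\item The obstruction is that all modes share the same weights. Those weights must be heavy on some cycle, and any mode missed by that cycle circulates uncorrected. Repeated eigenvalues play no role: in Corollary~\ref{cor_ham}, any diagonal $A$ with entries above one serves in place of $2I_N$. Observers with matrix-valued or blockwise weights \cite{mitra,aoi,fattore,wang} are outside the scope of Theorem~\ref{thm_lower}.

\item A bounded spread of the delays is already enough. Fix $d$ and give link number $l=0,\dots,m-1$ the delay $T+4J(n+1)^l$, where $T\geq4J(n+1)^m$. If the entries of $a\neq0$ sum to zero, then $|a\cdot\tau|\geq4J$ by uniqueness of base-$(n+1)$ expansions. Otherwise the same bound follows from the size of $T$. Thus $g\geq4J$ and $\sigma=O(T^{-1}\ln T)$. If $\rho_*>1$, no design with memory $d$ is stable for large $T$.

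\item Gain redesign for a prescribed delay bound, as proposed in \cite{source}, cannot succeed for all large bounds when $\rho_*>1$, whatever algorithm is used. On the other hand, the network simulated there is a ring, with a reported bound of $10$ steps. On a ring, every observable non-aliasing plant tolerates every delay pattern after redesign of the weights and gains.

\item The constants $M$ and $c$ are exponential in the number of links, so the lower bounds describe long delays. They do not decide stabilizability for short delays or for patterns with a small gap. The designs of Theorem~\ref{thm_design} use the exact delays and do not optimize the mean-square error.
\end{enumerate}

\section{Example} \label{sec_ex}
Consider the path $1\leftrightarrow2\leftrightarrow3$ with $A=\lambda I_3$, $\lambda>1$, and $C_i=\mb{b}_i^\top$. No cycle contains both end nodes, so $\rho_*=\lambda$. Let $L_i=\tau_{i2}+\tau_{2i}+2$, $i=1,3$, be the two round-trip times, and put $\zeta=\lambda z$. Choose
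\begin{gather*}
p_{12}=p_{32}=1,\qquad p_{21}=p_{23}=\tfrac12,\\
K_1=2\mb{b}_1,\qquad K_2=\mb{b}_2,\qquad K_3=2\mb{b}_3 .
\end{gather*}
The three coordinates decouple, and
\[
\Delta(z)=1-\tfrac14\big(\zeta^{L_1}-\zeta^{L_3}\big)^2 .
\]
With equal delays $\Delta\equiv1$. The errors returning from the two ends cancel, and the estimator is deadbeat for every $\lambda$ and every common delay. Some heterogeneity hypothesis is therefore needed in Theorem~\ref{thm_lower}.

If one link is slower by a single step, then $\zeta=-1$ is a zero and $\rho(\widehat{A})\geq\lambda$. So equal delays are not the worst case. In particular, the test $\rho((I-KD_C)(P\otimes A^{\tmax+1}))<1$ of \cite[Theorem~1]{source} does not certify unequal delays. Here it is passed for $\tmax=0,1$, although one unit delay destabilizes the estimator. By continuity, both facts persist with small positive self-weights.

Theorem~\ref{thm_rate} says that no retuning repairs this for typical long delays: $\rho_0(\tau)\to\lambda$, the growth rate of the plant itself. The same weights with $K_i=\mb{b}_i$ give
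\[
\Delta(z)=(1-\tfrac12\zeta^{L_1})(1-\tfrac12\zeta^{L_3}),
\]
and hence $\rho_0(\tau)\leq\lambda\,2^{-1/(2\tmax+2)}$. The order $1/\tmax$ of the exponent in \eqref{eq_rate} is therefore sharp for $d=0$.

Buffering $|L_1-L_3|$ messages restores the cancellation, at a typically linear cost in memory, in line with Corollary~\ref{cor_memory}. Alternatively, add the link $3\to1$. Unit weights on the resulting ring and $K_i=\mb{b}_i$ are then deadbeat for all delays.

\section{Conclusions and Future Directions} \label{sec_conc}
For time-invariant consensus estimators with scalar weights, strong connectivity and global observability do not ensure tolerance of all delays with bounded memory. The exact requirement is a simple cycle whose sensors observe all modes of modulus greater than one. Without such a cycle, most long delay patterns require memory proportional to the delay bound.

Three questions remain: (i) the best constant in the linear memory law and its dependence on the network size, (ii) the corresponding criterion for equal delays, where cancellations such as that of Section~\ref{sec_ex} are available, and (iii) the criterion when the delays vary in time or only a bound on them is known at the design stage.

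\section*{Appendix}
The first lemma is a version, for delayed networks, of the generic eigenvector properties used in \cite{park}.

\begin{lem} \label{lem_reg}
\begin{enumerate}
\item[(i)] Every row-stochastic matrix supported on the links and self-links of $\mc{G}$ is a limit of regular consensus matrices.
\item[(ii)] Let $P$ be regular, let $z\neq0$, and let the eigenvalues of $B$ be among those of $A$. If $\mb{u}=P(zB)\mb{u}$ and $\mb{u}\neq0$, then $\mb{u}=\alpha\otimes\mb{v}$, where $\mb{v}$ is an eigenvector of $B$ and $\alpha$ has no zero entry. The same holds for $P(zB)^\top$, with $B^\top$ in place of $B$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(i) Let $X$ have independent variables on the links and self-links and zeros elsewhere, and let $h=\det(I-X)$. Every link lies on a cycle, so $h$ has degree one in each of its $m+N$ variables. It is irreducible, a classical fact due to Frobenius. Indeed, $h$ is affine in each row and each column, so in any factorization the variables of one row, or of one column, lie in the same factor. The variable $X_{ii}$ ties row $i$ to column $i$, and connectivity then places all variables in one factor.

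For arbitrary weights $U$ with this support, a failure of \eqref{eq_reg} means that $X=U(\zeta)$, for some $\zeta\neq0$, is a common zero of $h$ and one of three kinds of polynomials $\tilde h$:
\begin{itemize}
\item $\sum_{i,j}(\tau_{ij}+1)X_{ij}\,\partial h/\partial X_{ij}$;
\item the $i$th principal cofactor of $I-X$;
\item $h([\beta^{\tau_{ij}+1}X_{ij}])$, with $\beta\neq1$.
\end{itemize}
The constant term and the coefficient of $X_{ii}$ are $(1,-1)$ for $h$. For these polynomials they are $(0,-1)$, $(1,0)$, and $(1,-\beta)$. So no $\tilde h$ is a constant multiple of $h$. As $\tilde h$ has degree at most one in each variable, $h$ does not divide it.

Each common zero set therefore has dimension at most $m+N-2$. Letting $\zeta$ vary adds at most one dimension, so the non-regular $U$ lie in a proper algebraic set. Hence any consensus matrix $P^\circ$ is a limit of regular $U$ with positive entries on the same support.

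For such $U$, choose the unique $t>0$ with $\rho(U(t))=1$, and let $\Lambda$ be the diagonal matrix of the Perron vector of $U(t)$, normalized by $\Lambda_{11}=1$. Then $P=\Lambda^{-1}U(t)\Lambda$ is a consensus matrix. It is regular because $P(\zeta)=\Lambda^{-1}U(t\zeta)\Lambda$. As $U\to P^\circ$ we have $t\to1$ and $\Lambda\to I$, so $P\to P^\circ$. Finally, consensus matrices are dense among the row-stochastic matrices in the statement.

(ii) The blocks of $I-P(zB)$ commute, so the adjugate identity gives $\chi(zB)\mb{u}_i=0$ for each $i$. Write $\chi(zB)=\prod_l(I-zB/\zeta_l)$ over the zeros of $\chi$. By the first and third conditions in \eqref{eq_reg}, at most one factor is singular. So all $\mb{u}_i$ lie in one eigenspace of $B$, with eigenvalue $\zeta_l/z$, and $\mb{u}=(P(\zeta_l)\otimes I)\mb{u}$.

By the second condition, no nonzero null vector of $I-P(\zeta_l)$ has a zero entry. In particular the null space is one-dimensional, and the claim follows. Transposition changes neither $\chi$ nor the $\chi_i$.
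\end{IEEEproof}

The next lemma bounds the argument of a sparse polynomial by Descartes' rule of signs, a classical device for lacunary polynomials (cf.\ \cite{hayman}). Related degree-independent bounds on the coefficients appear in \cite{av}.

\begin{lem} \label{lem_sparse}
Let the polynomial $f$ have at most $M$ monomials, $f(0)=1$, and no zero in $|z|<1$. Put $F(s)=f(e^s)$. If $\operatorname{Re}s=-\sigma<0$, then for all $j\geq0$,
\[
|F^{(j)}(s)|\leq j!\,(2/\sigma)^j\,16^M|F(s)| .
\]
\end{lem}
\begin{IEEEproof}
Take the branch of $\log f$ on the unit disk that vanishes at $0$. On a radius, $t\mapsto\operatorname{Im}f(te^{\mathrm{i}\varphi})$ is a real polynomial with fewer than $M$ monomials. By Descartes' rule it vanishes identically or has fewer than $M$ positive zeros. In the first case the argument of $f$ stays zero. In the second it meets fewer than $M$ nonzero multiples of $\pi$. Hence $|\operatorname{Im}\log f|\leq M\pi$ on the disk.

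A real harmonic function bounded by $b$ on a disk of radius $r$ has gradient at most $4b/(\pi r)$ at the center. So $|(\log F)'(s')|\leq4M/|\operatorname{Re}s'|$ on the left half-plane. Integrating along a segment, for $|s'-s|\leq\sigma/2$,
\[
|\log F(s')-\log F(s)|\leq\int_0^{\sigma/2}\frac{4M\,dt}{\sigma-t}=M\ln16 .
\]
Cauchy's estimate on this disk completes the proof.
\end{IEEEproof}

The last lemma passes from one variable to many. No bound on the coefficients is assumed.

\begin{lem} \label{lem_lift}
Let $\Phi(z,w)=\sum_{a\in\{0,\dots,n\}^m}q_a(z)w^a$, where $\deg q_a\leq J$, $J\geq1$, and $q_0(0)=1$. Let $\tau$ have gap $g\geq4J$, let $M=(J+1)(n+1)^m$, and let $\sigma$ be as in \eqref{eq_lower}. If $\Delta(z)=\sum_aq_a(z)z^{a\cdot\tau}$ has no zero in $|z|<1$, then $\Phi(z,w)\neq0$ whenever $|z|\leq e^{-2\sigma}$ and $|w_{ij}|\leq e^{-2\sigma\tau_{ij}}$ for all links.
\end{lem}
\begin{IEEEproof}
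Put $R=2nm\tmax$. Then $e^{\sigma\tmin}=(256R/g)^M$ and $\sigma R\geq4M$. The exponents $a\cdot\tau+j$, $0\leq j\leq J$, are $M$ distinct integers in $[0,R]$. Let $\Pi$ be the monic polynomial of degree $M$ with these roots. Note that $\Delta(0)=1$.

\textit{Step 1: isolating one term.} Fix $a$, and let $\mc{C}$ be the circle with center $a\cdot\tau$ and radius $g/2$. It lies in $|y|\leq R$ and encloses exactly the exponents belonging to $a$. Its distance from every exponent is at least $g/4$. Define
\[
E(x)=\frac1{2\pi\mathrm{i}}\oint_{\mc{C}}\frac{\Pi(y)-\Pi(x)}{(y-x)\,\Pi(y)}\,dy=\sum_{j<M}E_jx^j .
\]
At a root $x$ of $\Pi$ the integrand is $1/(y-x)$. So $E$ equals $1$ at the exponents belonging to $a$ and $0$ at all others. With $F(s)=\Delta(e^s)$, this means
\begin{align} \label{eq_extract}
e^{s\,a\cdot\tau}q_a(e^s)=\sum_{j<M}E_jF^{(j)}(s).
\end{align}
On the disk $|x|\leq R$ we have $|\Pi'|\leq M(2R)^{M-1}$, and on $\mc{C}$ we have $|\Pi|\geq(g/4)^M$. Hence $|E|\leq2M(8R/g)^{M-1}$ on that disk, and Cauchy's estimate gives
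\[
|E_j|\leq2M(8R/g)^{M-1}R^{-j}.
\]

\textit{Step 2: comparing the term with $\Delta$.} Apply Lemma~\ref{lem_sparse} to \eqref{eq_extract} on the line $\operatorname{Re}s=-\sigma$. For $j<M$ we have $j!\,(2/(\sigma R))^j\leq2^{-j}$. Summing over $j$ and using $8R/g\geq8$, we obtain
\begin{align} \label{eq_block}
|q_a(z)|\leq\frac M2\Big(\frac{128R}{g}\Big)^{M}e^{\sigma\,a\cdot\tau}\,|\Delta(z)|
\end{align}
on the circle $|z|=e^{-\sigma}$. The quotient $q_a/\Delta$ is holomorphic in the unit disk. By the maximum principle, \eqref{eq_block} holds for all $|z|\leq e^{-\sigma}$.

\textit{Step 3: freeing the link variables.} Let $(z,w)$ be as in the statement. Then $|w^a-z^{a\cdot\tau}|\leq2e^{-2\sigma\,a\cdot\tau}$, and $a\cdot\tau\geq\tmin$ for $a\neq0$. Since $2(n+1)^m\leq M$,
\begin{align*}
|\Phi(z,w)-\Delta(z)|&\leq\sum_{a\neq0}2e^{-2\sigma\,a\cdot\tau}|q_a(z)|\\
&\leq\frac{M^2}{2}\Big(\frac{128R}{g}\Big)^{M}e^{-\sigma\tmin}\,|\Delta(z)|\\
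&=\frac{M^2}{2^{M+1}}\,|\Delta(z)|<|\Delta(z)| .
\end{align*}
Therefore $\Phi(z,w)\neq0$.
\end{IEEEproof}

\end{document}
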